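\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{setting}{Setting}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\obs}{\mathrm{obs}}

\title{Learning Equilibrium in Waves: Minimax Experimental Design with Many
Markets and a Biased Observational Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General equilibrium effects are often predicted by combining small experiments
with an observational model. We ask how much such experiments can learn when
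markets are many and the bias of the model need not vanish. Responses are linear
in $p$ prices and instruments, assignments have bounded Euclidean norm, noise is
Gaussian, and the relative error of the observational Jacobian is unrestricted
except for a bound $B<1$ in operator norm. With $n=p^\alpha$ units enrolled in
$T$ waves, the minimax root mean-squared error over all designs and estimators
converges to exactly $B^{K+1}$ as $p\to\infty$. Here
$K=\min\{T,\lfloor 1/(1-\alpha)\rfloor\}$ for $0<\alpha<1$ and
$K=T\lceil 1/(2-\alpha)\rceil$ for $1<\alpha<2$, whenever the rounded quantity
is not an integer. In the second range, the limit is attained by following
random price shocks across waves and joining the results. Consistency with a
fixed number of waves therefore requires $p^{2-o(1)}$ units, whereas a multiple
of $p\log p$ units and logarithmically many waves give the parametric rate. For
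fixed $T$ we also find the finite-sample minimax rate, outside a window around
$nB^2=p^2$, and attain it up to logarithmic factors with a design that does not
depend on $B$.
\end{abstract}

\section{Introduction}

A program that is scaled up moves prices, and a small trial does not. To predict
the effect at scale, researchers pass experimental estimates through a model of
market adjustment that was fitted on other data. That model can be wrong.
\citet{EV} ask which experiments to run in view of this. They linearize the
policy effect at the observational estimates and trade off the variance of an
estimator against its first-order sensitivity to bias. Their application is the
general equilibrium effect of a cash transfer through one labor market.

The linearization is justified when the number of parameters is fixed and the
observational bias is $o(n^{-1/4})$. A model imported from another country does
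not improve as the trial grows, however, and an economy with $p$ markets has
about $p^2$ cross-price effects. This leaves open a basic question. If the model
is wrong by a fixed amount and markets are many, how much of the equilibrium
effect can partial equilibrium experiments recover, and which experiments
recover it?

We answer this question in a linear economy with Gaussian noise. The researcher
gives each of $n$ units a bounded perturbation of the policy and of $p-1$
prices, and records the unit's outcome and excess demands. Units are enrolled in
$T$ waves, and each wave may be designed after seeing the earlier ones. All that
is assumed of the observational model is that its relative error is at most
$B<1$ in operator norm. The error in its prediction is then a series whose
$k$th term has size at most $B^k$. The local approach keeps the first term.

Our main result, Theorem~\ref{thm:limit}, says how many terms can be learned.
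Fix $B$, and let $p\to\infty$ with $n=p^{\alpha}$. The minimax root mean-squared
error, over all designs and all estimators, converges to $B^{K+1}$, where
\begin{equation}\label{eq:K}
K=K(\alpha,T)=
\begin{cases}
\min\{T,\lfloor 1/(1-\alpha)\rfloor\}, & 0<\alpha<1,\\
T\,\lceil 1/(2-\alpha)\rceil, & 1<\alpha<2,\\
\infty, & \alpha\ge2.
\end{cases}
\end{equation}
We exclude the thresholds $\alpha=1-1/j$ and $\alpha=2-1/j$, $j=1,2,\dots$. The
limit is exact: it contains no unspecified constant.

The first two lines of \eqref{eq:K} call for different experiments. With fewer
units than markets, the researcher should imitate price adjustment. The first
wave receives the policy together with the prices predicted by the model. Each
later wave receives the price correction suggested by the excess demand of the
wave before. Every wave adds one term, until noise accumulated across markets
stops the process. No further adaptivity improves the limit.

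With more units than markets, the researcher should also start this adjustment
from random price shocks that are unrelated to the policy. Each such chain lasts
$T$ waves, but chains can be joined end to end after the experiment. A larger
sample permits more joins, and this is why waves and sample size enter
\eqref{eq:K} as a product. With $B=1/2$ and $n=p^{1.2}$, the limiting error is
$1/8$ with one wave, $1/32$ with two and $1/128$ with three. The design that is
optimal for the linearized effect has worst-case error at least $1/4$ at every
sample size.

Section~\ref{sec:finite} lets $B$ vary with $n$ and $p$. For fixed $T$ and $B$
bounded away from one, it gives the minimax rate up to constants whenever
$nB^2\le p^{2-\epsilon}$ or $nB^2\ge C_0p^2$. This range includes local
misspecification. Section~\ref{sec:ext} shows that logarithmically many waves
restore the parametric rate once $n$ is a large multiple of $p\log p$, and
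bounds the regret from not knowing $B$ at the design stage.

The main technical step is the lower bound, which must cover every adaptive
design. We consider economies in which two shocks travel along a random supply
chain, and the outcome responds to an unknown mixture of them. We bound the
information about the mixture by the posterior mean of a product of independent
Gaussian matrices. That mean is a sum over the waves in which each link of the
chain could have been learned. A term is small each time one link is learned no
later than the link before it, and with $T$ waves this must happen at least once
in every $T$ steps.

\paragraph{Related literature}
The question, the use of an observational model as a baseline, and the
comparison with an oracle design come from \citet{EV}. They build on the
analysis of local misspecification \citep{AGS,AK} and on proportional regret
\citep{AKS}. Their framework allows arbitrary menus of experiments, and their
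main interest is in menus that leave some first-order bias. We study one rich
menu in which first-order bias can be removed, and characterize what remains.
Unit-level price perturbations were proposed by \citet{WX} and \citet{MWX}. The
latter paper estimates the same type of equilibrium effect with a fixed number
of goods, and derives its asymptotic distribution under a given design. We let
the number of goods grow and optimize over designs.

Estimating a functional term by term is the idea behind higher-order influence
functions \citep{RLTV} and polynomial approximation methods \citep{LNS}. Sample
size thresholds of the form $p^{1-1/k}$ appear in \citet{KV}, who estimate the
explained variance of a regression from passively sampled data. Those papers do
not choose the design. The weights in our estimator come from the optimal
recovery of bounded analytic functions \citep[see][]{MR}.

Mathematically, an experiment here is a noisy matrix--vector product. Lower
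bounds for solving linear systems from exact products are given by \citet{Nem},
\citet{BHSW} and \citet{DEM}; they count products and place no limit on rounds.
Trade-offs involving rounds are known for other problems. \citet{KW} show that
recovering a low-rank matrix from noisy measurements in few rounds requires
nearly as many measurements as there are entries, and \citet{Dog} treats
Gaussian sampling. Our conclusion that a fixed number of waves needs
$p^{2-o(1)}$ units is in the spirit of the first of these results. To our
knowledge, the limit $B^{K+1}$ with $K$ as in \eqref{eq:K}, and the rates in
Theorem~\ref{thm:rate}, are new. Our design combines random probing
\citep{Hut} with an analogue of the stitching of short random walks in
\citet{DGP}.

\section{Setup}\label{sec:setup}

Throughout, $p\ge2$, $\|\cdot\|$ is the Euclidean or operator norm, and
$\|\cdot\|_F$ is the Frobenius norm. We write $e$ for the first coordinate
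vector of $\R^p$ and $\Pi=I-ee^\top$.

\subsection{Observational and experimental evidence}

There are one policy instrument and $p-1$ markets. The Jacobian of the outcome
and the excess demands, with respect to the policy and the prices, is
\[
\theta=\begin{pmatrix}\delta&g^\top\\ s&-A\end{pmatrix}\in\R^{p\times p}.
\]
A unit increase in the policy moves market-clearing prices by $A^{-1}s$, so its
equilibrium effect on the outcome is $\delta+g^\top A^{-1}s$.

The researcher has an observational estimate $\theta^\obs$, with blocks
$\delta_o,g_o,s_o$ and invertible $A_o$, which predicts the effect $\tau^\obs$.
We condition on this estimate, so its sampling error counts as bias. It is
convenient to work in the coordinates that it suggests. Let
\[
L=\begin{pmatrix}1&g_o^\top A_o^{-1}\\0&I\end{pmatrix},\qquad
P=\begin{pmatrix}1&0\\A_o^{-1}s_o&A_o^{-1}\end{pmatrix},\qquad
b=L(\theta-\theta^\obs)P .
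\]
Then $L\theta^\obs P=\operatorname{diag}(\tau^\obs,-I)$, and $L\theta P$ has the
same equilibrium effect as $\theta$. That effect equals $\tau^\obs+\tau(b)$,
where
\begin{equation}\label{eq:tau}
\tau(b)=e^\top b\,(I-\Pi b)^{-1}e .
\end{equation}
Thus $b$ is the relative error of the model, and $\tau(b)$ is the estimand.

An assignment $x\in\R^p$ exposes one unit to the policy and price changes $Px$,
leaving market prices unchanged. For instance, $x=e$ is the policy together with
the prices that the model predicts at scale. We multiply the unit's response by
$L$ and subtract the model's prediction.

\begin{ass}[Experiments]\label{ass:exp}
Unit $i$ receives an assignment $x_i$ with $\|x_i\|\le1$, and the researcher
observes $y_i=bx_i+\varepsilon_i$. The error $\varepsilon_i\sim\mathcal
N(0,I_p)$ is independent of the researcher's randomization and of the other
units' errors.
\end{ass}

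\begin{ass}[Observational bias]\label{ass:bias}
For some $B\in(0,1)$, $b\in\mathcal B(B)=\{b\in\R^{p\times p}:\|b\|\le B\}$.
\end{ass}

The restriction $B<1$ says that price adjustment guided by the model converges.
For $B\ge1$ the class contains economies with singular $A$.

\begin{rem}[Scope]
The normalization in Assumption~\ref{ass:exp} does not affect
Theorem~\ref{thm:limit}. Suppose that in the original coordinates assignments
lie in the unit ball and noise is Gaussian with known covariance. If that
covariance, $L$, $P$ and their inverses have bounded norms, then an observation
in either experiment can be simulated by rescaling and averaging a bounded
number of observations from the other and adding noise. This leaves $\alpha$
unchanged. By contrast, our lower bounds do use that $b$ is unrestricted within
$\mathcal B(B)$. Symmetry or sparsity restrictions may reduce the risk. \qed
\end{rem}

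\subsection{Properties of $\tau$}

Expanding \eqref{eq:tau} gives
\[
\tau=\sum_{k\ge1}\tau_k,\qquad \tau_k=e^\top b(\Pi b)^{k-1}e,\qquad
|\tau_k|\le B^k .
\]
We call $\tau_k$ the term of order $k$. The next lemma bounds the error that
remains when the first $K$ orders are known.

\begin{lem}[Truncation]\label{lem:trunc}
Under Assumption~\ref{ass:bias}, for every integer $K\ge0$,
\[
\Big|\tau-\sum_{k=1}^K\big(1-B^{2(K+1-k)}\big)\tau_k\Big|\le B^{K+1},\qquad
\Big|\tau-\sum_{k=1}^K\tau_k\Big|\le\frac{B^{K+1}}{\sqrt{1-B^2}} .
\]
In particular, $|\tau|\le B$.
\end{lem}
\begin{proof}See Appendix~\ref{app:trunc}.\end{proof}

\begin{exmp}[First-order design]\label{ex:first}
The linearization of $\tau$ at the observational model is $\tau_1=e^\top be$.
Among linear estimators that are unbiased for $\tau_1$, the smallest variance is
$1/n$, attained by setting $x_i=e$ for every unit. We call this the
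\emph{first-order design}. It is what the linear regret criterion of \citet{EV}
selects from our menu, since zero first-order sensitivity is feasible. \qed
\end{exmp}

\subsection{Design problem}

A \emph{$T$-wave design} enrolls at most $n$ units in $T$ successive groups. The
size and assignments of a wave may depend on all earlier waves and on external
randomization. We write $T=\infty$ when there is no limit on waves.

\begin{defn}[Minimax risk]
For a design $D$, let
\[
\mathcal L_B(D)=\inf_{\widehat\tau}\sup_{b\in\mathcal B(B)}
\E_{D,b}\big[(\widehat\tau-\tau(b))^2\big],\qquad
R_T^*(B)=\inf_{D}\mathcal L_B(D).
\]
The infima are over all measurable estimators and all $T$-wave designs. The
dependence on $n$ and $p$ is implicit.
\end{defn}

\section{Experimental design with a fixed bias bound}\label{sec:limit}

\subsection{Chain designs}

\begin{setting}[Chains]\label{set:chain}
A \emph{chain} starts from a unit vector $z_0$. In wave $t$ it assigns
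$z_{t-1}/\|z_{t-1}\|$ to a group of new units (any assignment if $z_{t-1}=0$).
With $\bar y$ their average response, it records
\[
w_t=\|z_{t-1}\|\,\bar y,\qquad z_t=\Pi w_t .
\]
The \emph{main chain} starts from $e$ and uses $h_0\ge1$ units per wave. In
parallel, we run $M\ge0$ groups of $d$ \emph{exploratory chains}, each with
$h\ge1$ units per wave. Chain $i$ of group $l$ starts from an independent
uniformly distributed unit vector $v_{li}$ and ends with $w_{T,li}$. Put
\[
\widehat F_l=\frac pd\sum_{i=1}^d w_{T,li}\,v_{li}^\top .
\]
For $k=t+mT$ with $1\le t\le T$ and $0\le m\le M$, estimate $\tau_k$ by
\begin{equation}\label{eq:est}
\widehat\tau_k=e^\top(\widehat F_m\Pi)\cdots(\widehat F_1\Pi)\,w_t,
\end{equation}
where $w_t$ comes from the main chain. Unless stated otherwise,
$h_0=\lfloor n/(2T)\rfloor$ and $h=\lfloor n/(2TMd)\rfloor$. \qed
\end{setting}

The matrix $\widehat F_l$ is unbiased for $F=b(\Pi b)^{T-1}$. It has rank at
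most $d$, so for $d\ll p$ it is in general a poor estimate of $F$. It can
nevertheless be accurate inside the scalar product \eqref{eq:est}.

\begin{lem}[Variance]\label{lem:var}
Consider Setting~\ref{set:chain} under Assumptions~\ref{ass:exp} and
\ref{ass:bias}. Then $\E\widehat\tau_k=\tau_k$ and
\[
\V(\widehat\tau_k)\le\frac{B^{2k}}p\big[(1+c_0)^t(1+c_1)^m-1\big],\qquad
c_0=\frac p{h_0B^2},\quad c_1=\frac{3p}d\Big(1+\frac p{hB^2}\Big)^T .
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:var}.\end{proof}

For fixed $B$, the factor $1/p$ is a margin that the design can spend. When
$n<p$, each wave of the main chain multiplies the variance by about $p/n$. When
$n>p$, waves cost only a constant factor. With $d\approx n/p$, each join then
multiplies the variance by about $p^2/n$ and adds $T$ orders.

\subsection{The minimax risk}

Our main theorem shows that no design reaches a higher order, and that the first
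bound in Lemma~\ref{lem:trunc} is the error that no procedure can remove.

\begin{thm}[Exact limit]\label{thm:limit}
Let Assumptions~\ref{ass:exp} and \ref{ass:bias} hold. Fix $B\in(0,1)$ and
$T\in\{1,2,\dots,\infty\}$. Let $p\to\infty$ and
$\log n/\log p\to\alpha\in(0,\infty)$, where
$\alpha\notin\{1-1/j,\;2-1/j:j=1,2,\dots\}$. With $K$ as in \eqref{eq:K} and
$B^\infty=0$,
\[
R_T^*(B)\longrightarrow B^{2(K+1)} .
\]
If $K<\infty$, the limit is attained by a chain design that does not depend on
$B$, with the estimator $\sum_{k=1}^K(1-B^{2(K+1-k)})\widehat\tau_k$.
\end{thm}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

Table~\ref{tab:K} gives some values of $K$. When $\alpha<1/2$, a fully
sequential experiment has the same limiting risk as the first-order design. For
every fixed $T$ and $\alpha<2$ the risk stays bounded away from zero, so
uniformly consistent estimation requires $n\ge p^{2-o(1)}$. This is about the
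number of entries of the Jacobian, although the estimand is a single number.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
&$\alpha=0.4$&$\alpha=0.6$&$\alpha=0.7$&$\alpha=1.2$&$\alpha=1.6$\\
\midrule
$T=1$&1&1&1&2&3\\
$T=2$&1&2&2&4&6\\
$T=3$&1&2&3&6&9\\
$T=\infty$&1&2&3&$\infty$&$\infty$\\
\bottomrule
\end{tabular}
\caption{The number $K$ of orders that $n=p^\alpha$ units can learn in $T$
waves. The limiting minimax root mean-squared error is $B^{K+1}$.}
\label{tab:K}
\end{table}

\section{Experimental design in finite samples}\label{sec:finite}

We now allow $B$ to be small, so that sampling error matters as well. Let
$N=nB^2$. For $N\le p^2$, define the noise-to-signal ratio of order $k$ by
\[
\nu_k=
\begin{cases}
p^{k-1}/N^k, & N\le p,\ k\le T,\\
\infty, & N\le p,\ k>T,\\
1/N, & N>p,\ k\le T,\\
p^{-1}(p^2/N)^{\lceil k/T\rceil-1}, & N>p,\ k>T.
\end{cases}
\]

\begin{thm}[Minimax rates]\label{thm:rate}
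Let Assumptions~\ref{ass:exp} and \ref{ass:bias} hold. Fix $T<\infty$,
$\bar B\in(0,1)$ and $\epsilon\in(0,1)$, and let $C_0=C_0(T,\bar B)$ be
sufficiently large. For all $n\ge1$, $p\ge2$ and $B\in(0,\bar B]$:
\begin{enumerate}
\item[(i)] if $N\le p^{2-\epsilon}$, then
$\displaystyle R_T^*(B)\asymp\max_{k\ge1}B^{2k}\min\{1,\nu_k\}$;
\item[(ii)] if $N\ge C_0p^2$, then
$\displaystyle R_T^*(B)\asymp\frac1n+\frac{B^2}p\Big(\frac{p^2}n\Big)^T$.
\end{enumerate}
The constants in $\asymp$ depend only on $(T,\bar B,\epsilon)$.
\end{thm}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

In case (i), a chain design attains the rate by estimating the orders with
$\nu_k\le1$ and setting the others to zero. The term $k=1$ is
$\min\{B^2,1/n\}$, which is the risk of the linearized problem. For $T=1$ and
$N\le p$ the full rate is $\min\{B^2,1/n\}+B^4$. In that range the first-order
design is rate optimal among one-wave designs, whether or not the bias is local
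(see the proof of Corollary~\ref{cor:regret}(c)).

In case (ii), the sample is large enough to improve on the observational model
in every direction. The first wave re-estimates the Jacobian, and prices are
then updated by Newton steps. Even here, one wave leaves a risk of order
$(1+pB^2)/n$. The theorem does not determine the rate for
$p^{2-\epsilon}<N<C_0p^2$.

\section{Extensions}\label{sec:ext}

\subsection{A growing number of waves}

\begin{thm}[Parametric rate]\label{thm:many}
Let Assumptions~\ref{ass:exp} and \ref{ass:bias} hold, and fix
$\bar B\in(0,1)$. There are constants $C,C'$, depending only on $\bar B$, with
the following properties. If $n\ge CpT$, one $T$-wave design and one estimator
satisfy
\[
\sup_{b\in\mathcal B(B)}\E(\widehat\tau-\tau)^2\le
C\big(n^{-1}+B^{2(T+1)}\big)\qquad\text{for all }B\le\bar B .
\]
If $n\ge C'p\log p$, then $T=\lceil\log n/(2\log(1/\bar B))\rceil$ waves give
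risk at most $2C/n$.
\end{thm}
\begin{proof}See Appendix~\ref{app:many}.\end{proof}

By Theorem~\ref{thm:limit}, consistency at a fixed $B$ requires
$n\ge p^{1-o(1)}$ even when $T=\infty$. Logarithmically many waves thus reduce
the exponent of the required sample size from two to one, and no design reduces
it further.

\subsection{Unknown bias bound}

The researcher may not know $B$. As in the audience model of \citet{EV}, suppose
that the design is chosen first and each reader then analyzes the data under her
own bound. Her proportional regret is $\mathcal L_B(D)/R_T^*(B)$.

\begin{cor}[Regret]\label{cor:regret}
\leavevmode
\begin{enumerate}
\item[(a)] In Theorem~\ref{thm:limit} with $K<\infty$, one sequence of designs
has regret tending to one for every fixed $B\in(0,1)$. Under this design, the
estimator $\sum_{k\le K}\widehat\tau_k$, which does not use $B$, has worst-case
risk at most $(1+o(1))R_T^*(B)/(1-B^2)$.
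\item[(b)] In Theorem~\ref{thm:rate}, one $T$-wave design has regret at most
$C(\log p)^{T/\epsilon}$ simultaneously for all $B$ covered by (i) or (ii),
where $C=C(T,\bar B,\epsilon)$.
\item[(c)] The first-order design $D_1$ has $\mathcal L_B(D_1)\ge B^4$. If
$B\le\bar B$ and $n\ge C'p\log p$, then
$\mathcal L_B(D_1)/R_\infty^*(B)\asymp1+nB^4$, with constants depending only on
$\bar B$.
\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{app:regret}.\end{proof}

In the setting of part (c), the first-order design has bounded regret against a
sequential oracle if and only if $B=O(n^{-1/4})$. This is the boundary of the
local misspecification condition.

\section{Implications for practice}

Within our model, the results suggest the following steps.
\begin{itemize}
\item \textbf{Use the observational model to choose the first treatment.} Offer
the policy together with the price changes predicted at scale.
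\item \textbf{Record excess demands as well as the outcome.} They determine the
next treatment.
\item \textbf{Divide the sample into waves.} If $B$ is large relative to
$n^{-1/4}$, repeating the first treatment on more units does not reduce the
order of the worst-case error.
\item \textbf{Compare $nB^2$ with the number of markets.} Below $p$, one chain
is rate optimal. Between $p$ and $p^{2-\epsilon}$, add groups of about $nB^2/p$
chains that start from random shocks. Well above $p^2$, re-estimate the
Jacobian.
\end{itemize}
We have assumed that all prices can be perturbed and that responses are linear
and stable across waves. Restricted menus, symmetric Jacobians, and the behavior
of the risk at the thresholds remain open.

\appendix
\section{Proofs of main results}

We use one result on random matrices \citep[Theorem II.13]{DS}: an $m\times m'$
matrix $\Gamma$ with independent standard normal entries satisfies
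\begin{equation}\label{eq:DS}
\Pr\big(\|\Gamma\|>\sqrt m+\sqrt{m'}+x\big)\le\exp(-x^2/2),\qquad x\ge0 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

Let $W=b/B$. For complex $|z|<1$, put $x=(I-z\Pi W)^{-1}e$ and
\[
f(z)=e^\top Wx=\sum_{j\ge0}f_jz^j,\qquad f_j=\tau_{j+1}/B^{j+1}.
\]
Since $x=e+z\Pi Wx$ and $\|W\|\le1$,
\[
|f(z)|^2+\|\Pi Wx\|^2=\|Wx\|^2\le\|x\|^2=1+|z|^2\|\Pi Wx\|^2 .
\]
Hence $|f|\le1$ on the disk. Parseval's identity gives $\sum_jf_j^2\le1$, and
the second bound follows by Cauchy--Schwarz. For the first bound, the Poisson
kernel $P_B(t)=\sum_{l\in\mathbb Z}B^{|l|}\exp(\mathrm ilt)$ is nonnegative with
mean one. In terms of the boundary values of $f$,
\begin{align*}
\tau-\sum_{k=1}^K(1-B^{2(K+1-k)})\tau_k
&=B^{K+1}\sum_{j\ge0}f_jB^{|j-K|}\\
&=\frac{B^{K+1}}{2\pi}\int_0^{2\pi}f(\exp(\mathrm it))\exp(-\mathrm
iKt)P_B(t)\,dt .
\end{align*}
The last expression has modulus at most $B^{K+1}$. \qed

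\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

\noindent\textit{Step 1 (composition).}
Say that a random vector $X\in\R^p$ has \emph{type} $(a,c)$ if $\|\E X\|\le a$
and $\V(X)\preceq a^2(c/p)I$. Then $\E\|X\|^2\le a^2(1+c)$. Suppose in addition
that
\[
\E[Y\mid X]=AX,\qquad \|A\|\le a',\qquad
\V(Y\mid X)\preceq a'^2(c'/p)\|X\|^2I,
\]
for a fixed matrix $A$. The law of total variance gives
$\V(Y)\preceq(aa')^2\{c+c'(1+c)\}I/p$. So $Y$ has type
$(aa',(1+c)(1+c')-1)$.

\smallskip\noindent\textit{Step 2 (one chain).}
If wave $t$ of a chain uses $h_t$ units, then
$w_t=bz_{t-1}+\|z_{t-1}\|\xi_t/\sqrt{h_t}$, where $\xi_t$ is standard normal and
independent of the past. By Step 1, conditionally on $z_0$, the vector $w_t$ has
mean $b(\Pi b)^{t-1}z_0$ and type
\begin{equation}\label{eq:type}
\Big(B^t,\ \prod_{j\le t}\Big(1+\frac p{h_jB^2}\Big)-1\Big).
\end{equation}

\smallskip\noindent\textit{Step 3 (joining chains).}
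Fix $z\in\R^p$. A uniform unit vector $v$ satisfies $\E vv^\top=I/p$ and
\[
\E[(v^\top z)^2vv^\top]=\frac{\|z\|^2I+2zz^\top}{p(p+2)}
\preceq\frac{3\|z\|^2}{p^2}I .
\]
Thus $\E\widehat F_l=F$. Let $1+c=(1+p/(hB^2))^T$. By \eqref{eq:type},
\[
\V(\widehat F_lz)\preceq\frac{p^2}d\,
\E\Big[(v^\top z)^2\Big(Fvv^\top F^\top+\frac{B^{2T}c}pI\Big)\Big]
\preceq\frac{B^{2T}(3+c)}d\|z\|^2I\preceq B^{2T}\frac{c_1}p\|z\|^2I .
\]
The groups and the main chain are independent. Starting from \eqref{eq:type} for
the main chain, apply Step 1 once for each factor $\widehat F_l\Pi$, and take
the first coordinate. The mean is
$e^\top(F\Pi)^mb(\Pi b)^{t-1}e=\tau_{t+mT}$. \qed

\subsection{What waves reveal about a matrix product}

\begin{lem}\label{lem:product}
Let $H_1,\dots,H_k$ be independent matrices with independent standard normal
entries, where $H_j$ is $\ell_j\times\ell_{j-1}$ and $\ell_0=\ell_k=1$. Fix
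numbers $\sigma_j$ and $n_t$. In wave $t\le T$ an analyst chooses, using the
past and independent randomization, at most $n_t$ tuples
$(x^{(1)},\dots,x^{(k)})$ of vectors with norm at most one. For each tuple she
observes $\sigma_jH_jx^{(j)}$, $j\le k$, with independent standard normal noise.
Put
\[
q_{jt}=\min\{1,\sigma_j^2n_t\},\qquad
\bar q_{jt}=\min\{1,\sigma_j^2n_t/\ell_{j-1}\}.
\]
Then
\[
\E\big(\E[H_k\cdots H_1\mid\mathrm{data}]\big)^2\le
\Big(\prod_{j=0}^k\ell_j\Big)\sum_{t_1,\dots,t_k=1}^T\ \prod_{j=1}^k\lambda_j,
\]
where $\lambda_j=q_{jt_j}$ if $j=1$ or $t_j>t_{j-1}$, and
$\lambda_j=\bar q_{jt_j}$ otherwise.
\end{lem}

\begin{proof}
\textit{Step 1 (posterior increments).}
Condition on the randomization, and let $\mathcal F_t$ be the data through wave
$t$. The likelihood factorizes over matrices and over their rows. Given
$\mathcal F_t$, the $H_j$ are therefore independent, and $H_j$ has independent
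Gaussian rows with a common covariance $C_{jt}$. Here $C_{j0}=I$ and
$C_{jt}^{-1}=C_{j,t-1}^{-1}+J_{jt}$, where
$J_{jt}=\sigma_j^2\sum x^{(j)}x^{(j)\top}$ sums over wave $t$ and is
$\mathcal F_{t-1}$-measurable.

Let $\widehat H_j^t=\E[H_j\mid\mathcal F_t]$. Given $\mathcal F_{t-1}$, the
increments $D_j=\widehat H_j^t-\widehat H_j^{t-1}$ are independent, with
independent centered Gaussian rows of covariance $Q_j=C_{j,t-1}-C_{jt}$. We have
$0\preceq Q_j\preceq I$ and $Q_j\preceq C_{j,t-1}J_{jt}C_{j,t-1}$, so
$\tr Q_j\le\sigma_j^2n_t$. It follows that
\begin{equation}\label{eq:Q}
\|Q_j\|\le q_{jt},\qquad \tr Q_j\le\ell_{j-1}\bar q_{jt}.
\end{equation}
For fixed matrices $Y$ and $Y'$, integrating over $D_j$ gives
\begin{equation}\label{eq:frob}
\E\big[\|Y'D_jY\|_F^2\mid\mathcal F_{t-1}\big]=\|Y'\|_F^2\tr(Y^\top Q_jY).
\end{equation}

\smallskip\noindent\textit{Step 2 (one wave).}
For $A\subseteq\{1,\dots,k\}$ define
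\[
X_A^t=\prod_{[i,j]}
\frac{\|\widehat H_j^t\cdots\widehat H_i^t\|_F^2}{\ell_{i-1}\ell_i\cdots\ell_j},
\]
where the product is over the maximal intervals of consecutive integers in $A$,
and $X_\emptyset^t=1$. We claim that
\begin{equation}\label{eq:onewave}
\E[X_A^t\mid\mathcal F_{t-1}]\le\sum_{S\subseteq A}X_{A\setminus S}^{t-1}
\prod_{\substack{j\in S\\ j-1\in A\setminus S}}q_{jt}
\prod_{\substack{j\in S\\ j-1\notin A\setminus S}}\bar q_{jt}.
\end{equation}
Both sides factorize over maximal intervals, so it suffices to take $A=[i,j]$.
Write each factor as its previous value plus its increment, and expand. The term
with increments at the positions $S=\{s_1<\dots<s_r\}$ is
$Y_rD_{s_r}Y_{r-1}\cdots D_{s_1}Y_0$. Each $Y_l$ is a product of previous
posterior means, or an identity matrix if that product is empty. Terms with
different $S$ are conditionally orthogonal, because some centered increment
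appears in only one of them. By \eqref{eq:frob}, the term indexed by $S$ has
conditional mean squared norm
\[
\|Y_r\|_F^2\prod_{l=1}^r\tr(Y_{l-1}^\top Q_{s_l}Y_{l-1}).
\]
Set $s_0=i-1$ and $s_{r+1}=j+1$, and divide the factor containing $Y_l$ by
$\ell_{s_l}\cdots\ell_{s_{l+1}-1}$. These divisors multiply to
$\ell_{i-1}\cdots\ell_j$. If $Y_{l-1}$ is a nonempty product, \eqref{eq:Q}
bounds its normalized factor by $q_{s_lt}$ times its factor in
$X_{A\setminus S}^{t-1}$. If it is empty, the normalized factor is
$\tr Q_{s_l}/\ell_{s_l-1}\le\bar q_{s_lt}$. Finally, $Y_r$ contributes its factor
in $X_{A\setminus S}^{t-1}$, or one if it is empty. This proves
\eqref{eq:onewave}.

\smallskip\noindent\textit{Step 3 (induction on waves).}
For a map $u:A\to\{1,\dots,t\}$, let $\lambda_j(u)=q_{ju_j}$ if $j-1\in A$ and
$u_{j-1}<u_j$, and $\lambda_j(u)=\bar q_{ju_j}$ otherwise. We show that
\[
\E X_A^t\le\sum_{u:A\to\{1,\dots,t\}}\ \prod_{j\in A}\lambda_j(u)
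\qquad\text{for all }A.
\]
At $t=0$ both sides equal $1\{A=\emptyset\}$. For the inductive step, group the
maps by $S=u^{-1}(t)$. The weights of the indices in $S$ are those in
\eqref{eq:onewave}. The weights of the other indices do not change when $u$ is
restricted to $A\setminus S$, because $u_{j-1}<u_j$ rules out $j-1\in S$. So the
bound at $t-1$ and \eqref{eq:onewave} give the bound at $t$.

Take $A=\{1,\dots,k\}$ and $t=T$. By posterior independence, the posterior mean
of the product is $\widehat H_k^T\cdots\widehat H_1^T$. Since
$\bar q_{1t}=q_{1t}$, the lemma follows.
\end{proof}

\subsection{A lower bound for all designs}

\begin{prop}\label{prop:lower}
Fix an integer $k\ge2$ and $\kappa\in(0,1/2]$. There are $C$ and $p_0$,
depending only on $(k,\kappa)$, such that the following holds for $p\ge p_0$.
Let $0<a_j\le B/(1+3\kappa)$ for $j\le k$, and let $D$ be a design with at most
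$n_t$ units in wave $t\le T$. Then
\begin{equation}\label{eq:lower}
\sqrt{\mathcal L_B(D)}\ge a_1\cdots a_k
\Big[\frac1{1+C\sqrt{p\Psi}}-\frac C{\sqrt p}\Big],\qquad
\Psi=\sum_{t_1,\dots,t_k=1}^T\ \prod_{j=1}^k
\min\Big\{1,\frac{a_j^2n_{t_j}}{p^{\iota_j}}\Big\},
\end{equation}
where $\iota_j=1$ if $j=1$ or $t_j>t_{j-1}$, and $\iota_j=2$ otherwise.
\end{prop}

\begin{proof}
Constants in this proof depend only on $(k,\kappa)$, and $p$ is large.

\smallskip\noindent\textit{Step 1 (a family of priors).}
Choose disjoint sets of coordinates $V_0=\{1,2\},V_1,\dots,V_{k-1}$, with sizes
$m_0=2$ and $m_j=\lfloor\kappa^{2(k-j)}p\rfloor$. Their total size is at most
$2+p/3$. For $1\le j<k$, let $G_j$ be an $m_j\times m_{j-1}$ matrix with
independent $\mathcal N(0,1/m_j)$ entries. Write $m=m_{k-1}$ and let
$\zeta\sim\mathcal N(0,\kappa^2I_m/m)$. All of these are independent. Put
$\Phi_j=G_j\cdots G_1$, $\Phi_0=I_2$ and $\Phi=\Phi_{k-1}$. For
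$\varphi\in[0,\pi]$ define
\[
v=(\cos\varphi,\sin\varphi)^\top,\quad v'=(-\sin\varphi,\cos\varphi)^\top,\quad
u_j=\frac{\Phi_jv}{\|\Phi_jv\|},\quad g=u_{k-1}+\zeta .
\]
Almost surely every $\Phi_j$ has rank two, so $u_j$ is smooth in $\varphi$. Let
$r_j=\|G_ju_{j-1}\|$. Then $G_ju_{j-1}=r_ju_j$ and $\|\Phi v\|=\prod_jr_j$, and
the variables $m_jr_j^2$ are independent $\chi^2_{m_j}$.

Let $b$ have the block $a_jG_j$ in rows $V_j$ and columns $V_{j-1}$, the block
$a_kg^\top$ in row $1$ and columns $V_{k-1}$, and zeros elsewhere. Write
$\E_\varphi$ for expectation over this prior and the data.

Different blocks share no rows and no columns, so $\|b\|$ is the largest block
norm. We have $\sqrt{m_{j-1}/m_j}\le2\kappa$. By \eqref{eq:DS}, all $\|G_j\|$
and $\|g\|$ are at most $1+3\kappa$ except with exponentially small probability.
Hence, uniformly in $\varphi$,
\begin{equation}\label{eq:good}
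\Pr{}_\varphi(\|b\|>B)\le C/p .
\end{equation}

\smallskip\noindent\textit{Step 2 (the estimand measures the angle).}
Only the term of order $k$ is nonzero. With $a=a_1\cdots a_k$ and
$e_1=(1,0)^\top=v\cos\varphi-v'\sin\varphi$,
\[
\tau(b)/a=g^\top\Phi e_1
=\|\Phi v\|\cos\varphi-\beta_{k-1}\sin\varphi+\zeta^\top\Phi e_1,\qquad
\beta_j=u_j^\top\Phi_jv' .
\]
For the first term,
\[
\E(\|\Phi v\|-1)^2\le\E(\|\Phi v\|^2-1)^2=\prod_{j=1}^{k-1}(1+2/m_j)-1 .
\]
For the second, $\beta_0=0$ and $\beta_j=r_j\beta_{j-1}+u_j^\top G_jz$, where
$z$ is the part of $\Phi_{j-1}v'$ orthogonal to $u_{j-1}$. Given
$G_1,\dots,G_{j-1}$ and $G_ju_{j-1}$, the last summand is
$\mathcal N(0,\|z\|^2/m_j)$. Since $r_j$ is independent of $\beta_{j-1}$,
$\E r_j^2=1$ and $\E\|z\|^2\le1$, we get $\E\beta_j^2\le\E\beta_{j-1}^2+1/m_j$.
The third term has mean square $\kappa^2/m$. Therefore
\begin{equation}\label{eq:angle}
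\E_\varphi(\tau(b)/a-\cos\varphi)^2\le C/p .
\end{equation}

Take any estimator $\widehat\tau$, with maximum risk $R$ over $\mathcal B(B)$.
Let $Z$ be $\widehat\tau/a$ truncated to $[-1,1]$, and set
$\varrho^2=\sup_\varphi\E_\varphi(Z-\cos\varphi)^2$. By \eqref{eq:good},
\eqref{eq:angle} and Minkowski's inequality,
\begin{equation}\label{eq:transfer}
\varrho\le\sqrt R/a+C/\sqrt p .
\end{equation}

\smallskip\noindent\textit{Step 3 (the score is a product of independent
matrices).}
Given $G_1,\dots,G_{k-1}$, the angle enters the prior only through the mean of
the Gaussian vector $g$. The corresponding score is
\[
S_\varphi=\frac m{\kappa^2}\,\zeta^\top\dot u,\qquad
\dot u=\frac{du_{k-1}}{d\varphi}
=\frac{(I-u_{k-1}u_{k-1}^\top)\Phi v'}{\|\Phi v\|},
\]
and $\E_\varphi S_\varphi=0$. Fix $\varphi$. Let the columns of $U_j$ be an
orthonormal basis of $u_j^\perp$, chosen as a measurable function of $u_j$, with
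$U_0=v'$. Define
\[
H_j=\sqrt{m_j}\,U_j^\top G_jU_{j-1}\quad(j<k),\qquad
H_k=\frac{\sqrt m}\kappa\,\zeta^\top U_{k-1}.
\]
Because $U_j^\top G_ju_{j-1}=0$, we have
$U_j^\top G_j=H_jU_{j-1}^\top/\sqrt{m_j}$. It follows that
\begin{equation}\label{eq:score}
S_\varphi=\frac{\sqrt m}\kappa\cdot
\frac{H_k\cdots H_1}{\prod_{j=1}^{k-1}r_j\sqrt{m_j}} .
\end{equation}

Let $\mathcal G$ be generated by $G_ju_{j-1}$ and $u_j^\top G_jU_{j-1}$ for
$j<k$, and by $\zeta^\top u_{k-1}$. Given $\mathcal G$, the matrices
$H_1,\dots,H_k$ are independent with independent standard normal entries. To see
this, proceed by induction on $j$. Given the earlier matrices, $G_jU_{j-1}$ is
Gaussian and independent of $G_ju_{j-1}$, which determines $u_j$ and $U_j$.
Given also $G_ju_{j-1}$, the projections of $G_jU_{j-1}$ on $u_j$ and on $U_j$
are independent Gaussian arrays. The generators of $\mathcal G$ with later
indices depend on $G_j$ only through $u_j$. The same argument applies to
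$\zeta$.

\smallskip\noindent\textit{Step 4 (information in the data).}
We can write
\begin{align*}
G_j&=G_ju_{j-1}u_{j-1}^\top+u_ju_j^\top G_jU_{j-1}U_{j-1}^\top
+U_jH_jU_{j-1}^\top/\sqrt{m_j},\\
g^\top&=(1+\zeta^\top u_{k-1})u_{k-1}^\top+\kappa H_kU_{k-1}^\top/\sqrt m .
\end{align*}
Everything on the right except the $H_j$ is $\mathcal G$-measurable. Condition
on $\mathcal G$, subtract the known parts from each response, and rotate each
block. An assignment $x$ then yields $\sigma_jH_jU_{j-1}^\top x_{V_{j-1}}$,
$j\le k$, with independent standard normal noise. Here $\sigma_j=a_j/\sqrt{m_j}$
for $j<k$ and $\sigma_k=a_k\kappa/\sqrt m$. The remaining coordinates are pure
noise and count as randomization.

So Lemma~\ref{lem:product} applies conditionally on $\mathcal G$, with
$\ell_j=m_j-1$ for $0\le j<k$. We have $\sigma_j^2\le Ca_j^2/p$ for all $j$, and
$\ell_{j-1}\ge p/C$ for $j\ge2$. The $r_j$ are $\mathcal G$-measurable and
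independent, with $\E r_j^{-2}=m_j/(m_j-2)\le2$. Then \eqref{eq:score} gives
\begin{equation}\label{eq:info}
\E_\varphi\big(\E_\varphi[S_\varphi\mid\mathcal G,\mathrm{data}]\big)^2\le
Cp\Psi,\qquad \E_\varphi S_\varphi^2\le Cp,
\end{equation}
uniformly in $\varphi$. The data are understood to include the researcher's
randomization.

\smallskip\noindent\textit{Step 5 (integration over the angle).}
The function $b\mapsto\E[Z\mid b]$ is bounded and does not depend on $\varphi$.
Differentiate the Gaussian density of $g$ for fixed $G_1,\dots,G_{k-1}$, and
then apply Fubini's theorem, which the second bound in \eqref{eq:info}
justifies. This yields
\[
\E_\pi Z-\E_0Z=\int_0^\pi\E_\varphi[ZS_\varphi]\,d\varphi
=\int_0^\pi\E_\varphi[(Z-\cos\varphi)S_\varphi]\,d\varphi .
\]
Since $Z$ is a function of the data, we may replace $S_\varphi$ by its
conditional expectation in \eqref{eq:info}. By Cauchy--Schwarz, the right side
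has modulus at most $C\varrho\sqrt{p\Psi}$. On the other hand,
$\E_0Z\ge1-\varrho$ and $\E_\pi Z\le-1+\varrho$. Hence
$2-2\varrho\le C\varrho\sqrt{p\Psi}$, so $\varrho\ge1/(1+C\sqrt{p\Psi})$.
Combining this with \eqref{eq:transfer} proves \eqref{eq:lower}.
\end{proof}

We apply the proposition in two ways. First, every design, including a fully
sequential one, can be viewed as $n$ waves with $n_t=1$. So \eqref{eq:lower}
holds with
\begin{equation}\label{eq:psi1}
\Psi\le\prod_{j=1}^k\frac{a_j^2n}p .
\end{equation}
Second, for a $T$-wave design we may take $n_t=n$. A strictly increasing run in
$\{1,\dots,T\}$ has length at most $T$. Every sequence $(t_1,\dots,t_k)$
therefore has at least $\lceil k/T\rceil-1$ indices $j\ge2$ with
$t_j\le t_{j-1}$. So \eqref{eq:lower} also holds with
\begin{equation}\label{eq:psi2}
\Psi\le T^k\rho^{\lceil k/T\rceil-1}\qquad\text{whenever}\quad
\max_{j\ge2}a_j^2n/p^2\le\rho\le1 .
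\end{equation}
We also need the elementary bound
\begin{equation}\label{eq:param}
R_\infty^*(B)\ge c\min\{B^2,1/n\}
\end{equation}
for a universal $c>0$. To prove it, take $b=\pm a\,ee^\top$ with
$a=\min\{B,1/(2\sqrt n)\}$. The estimands are $\pm a$. Under any design, the
Kullback--Leibler divergence between the two laws is at most $2na^2\le1/2$. Le
Cam's two-point argument gives \eqref{eq:param}.

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\noindent\textit{Step 1 (upper bound for $K<\infty$).}
If $\alpha<1$, run only the main chain, for $K\le T$ waves.
Lemma~\ref{lem:var} gives $\V(\widehat\tau_k)=O((p/n)^K/p)$ for $k\le K$. This
tends to zero because $K(1-\alpha)<1$.

If $1<\alpha<2$, take $M=\lfloor1/(2-\alpha)\rfloor$ and $d=\lfloor n/p\rfloor$,
so that $K=T(M+1)$. Then $h\asymp p$, $c_0\to0$ and $c_1=O(p^2/n)$. For $k\le K$
we get $\V(\widehat\tau_k)=O((p^2/n)^M/p)$, which tends to zero because
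$M(2-\alpha)<1$.

Neither design depends on $B$, and both variance bounds are uniform on
$\mathcal B(B)$. By Lemma~\ref{lem:trunc}, the stated estimator has risk at most
$B^{2(K+1)}+o(1)$.

\smallskip\noindent\textit{Step 2 (lower bound for $K<\infty$).}
Apply Proposition~\ref{prop:lower} with $k=K+1\ge2$ and $a_j=B/(1+3\kappa)$.
There are three cases.
\begin{itemize}
\item If $\alpha<1$ and $K=\lfloor1/(1-\alpha)\rfloor$, then $k(1-\alpha)>1$,
and \eqref{eq:psi1} gives $p\Psi\le p(n/p)^k\to0$.
\item If $\alpha<1$ and $K=T$, then \eqref{eq:psi2} gives
$p\Psi\le T^kn/p\to0$.
\item If $1<\alpha<2$, then \eqref{eq:psi2} gives
$p\Psi\le T^kp(n/p^2)^{\lceil1/(2-\alpha)\rceil}\to0$.
\end{itemize}
In each case $\liminf R_T^*(B)\ge\{B/(1+3\kappa)\}^{2(K+1)}$. Let
$\kappa\downarrow0$.

\smallskip\noindent\textit{Step 3 ($K=\infty$).}
The minimax risk is nonincreasing in $n$ and in $T$. If $\alpha\ge2$, apply
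Step 1 with one wave and $\lfloor p^{\alpha'}\rfloor$ units, and let
$\alpha'\uparrow2$ while avoiding the thresholds. If $1<\alpha<2$ and
$T=\infty$, apply Step 1 with a finite but arbitrarily large number of waves. In
both cases the limit is zero. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Constants depend only on $(T,\bar B,\epsilon)$. In case (i), $\nu_k$ is
nondecreasing in $k$. Let $K_*$ be the number of $k$ with $\nu_k\le1$, and let
$M=\lfloor1/\epsilon\rfloor$. Then $K_*\le T$ if $N\le p$. If $N>p$, then
$K_*\le T(M+1)$ because $p^2/N\ge p^\epsilon$. The maximum in (i) is attained at
some $k\le K_*+1$.

\smallskip\noindent\textit{Step 1 (lower bounds).}
If $p$ is bounded by a constant, both claimed rates are at most a constant times
$\min\{B^2,1/n\}$, and \eqref{eq:param} suffices. So let $p$ be large. Fix
$\kappa=1/2$, and let $\vartheta\le2/5$ be a constant to be chosen. Suppose that
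\begin{equation}\label{eq:cond}
p\Psi\le T^k\vartheta^2/\nu\qquad\text{for some }\nu\ge1/p .
\end{equation}
Then the first term in the bracket of \eqref{eq:lower} is at least
$\frac12\min\{1,\sqrt\nu/(CT^{k/2}\vartheta)\}$. For small $\vartheta$ and large
$p$ this exceeds $2C/\sqrt p$, and the bracket is at least
$\frac14\min\{1,\sqrt\nu\}$. Thus \eqref{eq:cond} implies
$R_T^*(B)\gtrsim(a_1\cdots a_k)^2\min\{1,\nu\}$.

Consider case (i) and $k\le K_*+1$. If $k=1$, or if $N>p$ and $k\le T$, the
$k$th term of the maximum is at most $\min\{B^2,1/n\}$, and \eqref{eq:param}
applies. Otherwise take $a_j=\vartheta B$. Condition \eqref{eq:cond} holds
\begin{itemize}
\item with $\nu=\nu_k$ if $N\le p$ and $2\le k\le T$, by \eqref{eq:psi1};
\item with $\nu=1$ if $N\le p$ and $k=T+1$, by \eqref{eq:psi2};
\item with $\nu=\nu_k$ if $N>p$ and $k>T$, by \eqref{eq:psi2}.
\end{itemize}
This proves the lower bound in (i).

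In case (ii), take $k=T+1$, $a_1=\vartheta B$, and
$a_j=\vartheta p/\sqrt n\le\vartheta B$ for $j\ge2$. By \eqref{eq:psi2} with
$\rho=\vartheta^2$, condition \eqref{eq:cond} holds with $\nu=1/p$. Hence
$R_T^*(B)\gtrsim B^2(p^2/n)^T/p$. The term $1/n$ comes from \eqref{eq:param}.

\smallskip\noindent\textit{Step 2 (upper bound in case (i)).}
If $N$ is bounded by a constant, the estimator zero has risk at most
$B^2\lesssim\min\{B^2,1/n\}$. Otherwise both $n$ and $p$ are large. Use
Setting~\ref{set:chain}, so that $c_0\lesssim p/N$. If $N\le p$, run only the
main chain. If $N>p$, add $M$ groups with $d=\lfloor N/p\rfloor$. Then
$h\gtrsim p/B^2$, and so $c_1\lesssim p^2/N$. In both cases
Lemma~\ref{lem:var} gives $\V(\widehat\tau_k)\lesssim B^{2k}\nu_k$ for
$k\le K_*$. By Lemma~\ref{lem:trunc}, the estimator
$\sum_{k\le K_*}\widehat\tau_k$ has squared bias $\lesssim B^{2(K_*+1)}$. Since
$K_*$ is bounded, its risk has the claimed order.

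\smallskip\noindent\textit{Step 3 (a design for case (ii)).}
Steps 3--5 use only that $n/p^2$ exceeds a large constant. Let $c=1-\bar B$. In
the first wave, form $T$ independent estimates $\widehat b_t=b+E_t$ of the whole
matrix. Each assigns $h'=\lfloor n/(2Tp)\rfloor$ units to every coordinate
vector, so $E_t$ has independent $\mathcal N(0,1/h')$ entries. By \eqref{eq:DS},
\begin{equation}\label{eq:E}
\E\|E_t\|^2\lesssim p^2/n,\qquad
\Pr(\|E_t\|>c/4)\le\exp(-c^2h'/128)\lesssim1/n,
\end{equation}
where the last step uses $h'\gtrsim\sqrt n$.

Set $x_1=e$ and $h=\lfloor n/(2T)\rfloor$. In wave $t=1,\dots,T$, assign
$x_t/\|x_t\|$ to $h$ further units. This gives
$w_t=bx_t+\|x_t\|\xi_t/\sqrt h$ with $\xi_t$ standard normal. Put
\[
\rho_t=e+\Pi w_t-x_t,\qquad s_t=(I-\Pi\widehat b_t)^{-1}\rho_t,\qquad
x_{t+1}=x_t+s_t .
\]
The inverse exists almost surely. Let
$\widetilde\tau=e^\top(w_T+\widehat b_Ts_T)$, and report its truncation to
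$[-1,1]$.

Define $\eta_t=\|x_t\|\xi_t/\sqrt h+E_ts_t$ and $x^*=(I-\Pi b)^{-1}e$. Then
$w_t+\widehat b_ts_t=bx_{t+1}+\eta_t$ and $x_{t+1}=e+\Pi(bx_{t+1}+\eta_t)$. In
particular $x_{t+1}\ne0$. Since $\tau=e^\top bx^*$,
\begin{equation}\label{eq:newton}
x_{t+1}-x^*=(I-\Pi b)^{-1}\Pi\eta_t,\qquad
\widetilde\tau-\tau=\omega^\top\eta_T,
\end{equation}
where $\omega^\top=e^\top+e^\top b(I-\Pi b)^{-1}\Pi$ is nonrandom and
$1\le\|\omega\|\lesssim1$.

\smallskip\noindent\textit{Step 4 (error in prices).}
Let $\chi_t$ be the indicator that $\|E_j\|\le c/4$ for all $j\le t$, and let
$\Delta_t=\E[\|x_t-x^*\|^2\chi_{t-1}]$. Then $\Delta_1\lesssim B^2$. From
$\rho_t=-(I-\Pi b)(x_t-x^*)+\|x_t\|\Pi\xi_t/\sqrt h$ we get
\[
\E[\|\rho_t\|^2\chi_{t-1}]\lesssim\Delta_t+p/n .
\]
When $\chi_t=1$ we have $\|s_t\|\le4\|\rho_t\|/(3c)$. Also, $E_t$ is independent
of $(\rho_t,\chi_{t-1})$. So \eqref{eq:E} and \eqref{eq:newton} give
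$\Delta_{t+1}\lesssim p/n+(p^2/n)\Delta_t$, and hence
\begin{equation}\label{eq:Delta}
\Delta_T\lesssim p/n+B^2(p^2/n)^{T-1}.
\end{equation}

\smallskip\noindent\textit{Step 5 (error in the estimand).}
Let $v=\omega/\|\omega\|$. Write $E_T=E'+v\gamma^\top$, where
$E'=(I-vv^\top)E_T$ and $\gamma=E_T^\top v\sim\mathcal N(0,I/h')$. The vector
$\gamma$ is independent of $(E',\rho_T,\chi_{T-1})$. Let
$Y=(I-\Pi b-\Pi E')^{-1}$ if $\|E'\|\le c/4$, and $Y=0$ otherwise, so that
$\|Y\|\le4/(3c)$. When $\chi_T=1$, both $\|E'\|$ and $\|\gamma\|$ are at most
$c/4$, and
\[
s_T=Y\rho_T+Y\Pi v\,(\gamma^\top s_T),\qquad|\gamma^\top Y\Pi v|\le1/3 .
\]
On this event, therefore,
$|v^\top E_Ts_T|=|\gamma^\top s_T|\le\frac32|\gamma^\top Y\rho_T|$. Bound
$\chi_T$ by $\chi_{T-1}$ and integrate over $\gamma$. Together with
\eqref{eq:newton} and \eqref{eq:Delta}, this gives
\[
\E[(\widetilde\tau-\tau)^2\chi_T]\lesssim
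\frac{1+\Delta_T}n+\frac pn\Big(\Delta_T+\frac pn\Big)
\lesssim\frac1n+\frac{B^2}p\Big(\frac{p^2}n\Big)^T .
\]
Truncation does not increase the error, since $|\tau|\le1$. By \eqref{eq:E}, the
event $\chi_T=0$ adds $O(1/n)$ to the risk of the truncated estimator. \qed

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

Run the main chain with $h_t=\lfloor n/(2T)+n/(4t^2)\rfloor$ units in wave $t$,
and set $\widehat\tau=\sum_{k\le T}e^\top w_k$. The total sample is at most
$n/2+n\pi^2/24\le n$. For large $C$ we have $h_t\ge\max\{n/(4T),n/(4t^2)\}$, and
so $B^2+p/h_t\le\gamma$, where $\gamma=(1+\bar B^2)/2<1$. By \eqref{eq:type} and
telescoping,
\[
\V(e^\top w_k)\le\frac1p\Big[\prod_{t\le k}\Big(B^2+\frac p{h_t}\Big)-B^{2k}\Big]
\le\gamma^{k-1}\sum_{t\le k}\frac1{h_t}\le\frac{4k^3\gamma^{k-1}}n .
\]
The standard deviations sum to $O(n^{-1/2})$, uniformly in $T$.
Lemma~\ref{lem:trunc} bounds the squared bias by $B^{2(T+1)}/(1-\bar B^2)$. This
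proves the first claim. For the second, the stated $T$ satisfies
$\bar B^{2T}\le1/n$ and $T=O(\log n)$. For large $C'$, the condition
$n\ge C'p\log p$ then implies $n\ge CpT$. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}\label{app:regret}

\noindent\textit{Part (a).}
The designs in Step 1 of Appendix~\ref{app:limit} do not depend on $B$, and the
variances vanish for every fixed $B$. Apply the two bounds of
Lemma~\ref{lem:trunc}, and compare with the limit in Theorem~\ref{thm:limit}.

\smallskip\noindent\textit{Part (b).}
Run three experiments in parallel, each with a third of the sample. The first is
the main chain. The second is the design in Step 3 of Appendix~\ref{app:rate}.
The third divides its units equally among the values $d=1,2,4,\dots$ up to $p$,
and for each $d$ runs $M=\lfloor1/\epsilon\rfloor$ groups of $d$ exploratory
chains. Omit any component that has too few units. None of these choices uses
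$B$.

In case (ii) the reader uses the second experiment, which applies when $C_0$ is
large. In case (i) she follows Step 2 of Appendix~\ref{app:rate}. The only
change arises when $N>p$, where she selects the value with $N/(2p)<d\le N/p$.
For large $p$ this has $h\gtrsim p/(B^2\log p)$, so
$c_1\lesssim(\log p)^Tp^2/N$. The variance bounds grow by a factor of order at
most $(\log p)^{TM}$.

\smallskip\noindent\textit{Part (c).}
Let $e'$ be the second coordinate vector. The two matrices
$b=B(e'e^\top\pm ee'^\top)$ have norm $B$ and the same first column, so they
generate the same data under $D_1$. Their estimands are $\pm B^2$. Hence
$\mathcal L_B(D_1)\ge B^4$.

The estimator zero has risk at most $B^2$. By Lemma~\ref{lem:trunc}, the average
of $e^\top y_i$ has risk at most $1/n+B^4/(1-B^2)$. With \eqref{eq:param}, this
gives $\mathcal L_B(D_1)\asymp\min\{B^2,1/n\}+B^4$ for all $n$ and $p$ and all
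$B\le\bar B$. If $n\ge C'p\log p$, then Theorem~\ref{thm:many}, the estimator
zero and \eqref{eq:param} give $R_\infty^*(B)\asymp\min\{B^2,1/n\}$. The ratio
is of order $1+\max\{B^2,nB^4\}\asymp1+nB^4$. \qed

\end{document}
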